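# Iterated CVaR Reinforcement Learning with Regret Governed by the Optimal Policy Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in Iterated CVaR reinforcement learning with $S$ states, $A$ actions, horizon $H$, risk level $\alpha$ and $K$ episodes. Du, Wang and Huang proved a regret bound of $\tilde O(\sqrt{\kappa_{\rm all}H^3S^2AK}/\alpha)$, where $\kappa_{\rm all}$ measures the rarest state visited by *any* policy. We replace $\kappa_{\rm all}$ by the corresponding quantity $\kappa_*$ of *one optimal policy*, which can be exponentially smaller. We also remove a factor $\sqrt{S/\alpha}$ from the leading term. Our algorithm has leading regret $\tilde O(\sqrt{\kappa_*H^3SAK/\alpha})$ when $\kappa_*$ is given, and $\tilde O(\kappa_*\sqrt{H^3SAK/\alpha})$ with no prior knowledge. A third setting of its parameter sharpens the earlier theorem, also with no prior knowledge. For $\alpha\le1/4$ and small visitation probabilities, we prove that these rates and the trade-off between them are optimal up to logarithmic factors. The lower bound also shows that every algorithm with the earlier guarantee is exponentially worse than ours on some instances. We give two polynomial-time implementations.

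## 1 Introduction

Iterated CVaR RL (Du et al., 2023) is a model of risk-sensitive reinforcement learning (RL). Each expectation in the Bellman equation is replaced by the mean of the worst $\alpha$-fraction of outcomes. A state that is seldom observed can then determine the value of a policy, which makes exploration difficult.

Let $w(\pi)$ be the smallest nonzero probability with which policy $\pi$ visits a state at some step, and let $w_{\min}=\min_\pi w(\pi)$. Theorem 1 of Du et al. (2023) bounds the regret by

$$
\tilde O\Big(\sqrt{\kappa_{\rm all}}\,\frac{HS\sqrt{KHA}}{\alpha}\Big),\qquad \kappa_{\rm all}=\min\Big\{\frac1{w_{\min}},\frac1{\alpha^{H-1}}\Big\}.\tag{1}
$$

Their lower bounds show that some visitation factor is necessary. In their hard instances, however, all policies reach the critical state with the same probability, so it remains open whether the minimum over all policies is needed. The difference can be large. One poor action that leads to a rare state can make $\kappa_{\rm all}$ exponential in $H$, even when the optimal policy follows a deterministic path.

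We show that it suffices to consider

$$
w_*=\max_{\pi^*\text{ optimal}}w(\pi^*),\qquad \kappa_*=\min\Big\{\frac1{w_*},\frac1{\alpha^{H-1}}\Big\}.
$$

There are two obstacles. (i) An optimistic learner keeps playing a policy whose value depends on a state that it almost never observes, so it pays regret without gaining information. We instead maximize a *pessimistic* value plus a bonus for the information that the policy will actually collect. (ii) The pessimistic value must be valid for all policies at once, which ordinarily costs a factor $\sqrt S$. We avoid this cost with a reference value function that only has to be accurate along an optimal policy.

Our contributions are the following.

- We give an algorithm, $\mathtt{ICVaR\text{-}PN}$, with an exploration budget $B$. For $B$ above a threshold that grows only polylogarithmically in $K$, its regret is $\tilde O\big(B+\kappa_*H^3SAK/(\alpha B)\big)$. With $B=\infty$ it satisfies (1) for every $K$ and improves the leading term by $\sqrt{S/\alpha}$ (Theorem 1 and Corollary 1).
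- We prove a matching trade-off for $\alpha\le1/4$ and small $w$. Regret $B$ on instances with $w_*=1$ forces regret $\tilde\Omega\big(H^3SAK/(\alpha wB)\big)$ on an instance with $w_{\min}\ge w$ (Theorem 2).
- We give two polynomial-time versions. One keeps the regret bound and plays policies with a small memory. The other plays Markov policies and loses a factor $H$ in the tuned bound in terms of $w_*$ (Theorem 3).

Complete proofs are in the appendix.

## 2 Related Work

**Iterated Risk Measures.** The closest work is Du et al. (2023). We use their model, their bound on the change of CVaR under a value shift, and their distorted visitation distributions. Xu et al. (2023) treat recursive optimized certainty equivalents with step-dependent transitions. For CVaR their bound is $\tilde O\big(\sum_h(H-h)\alpha^{-(h+1)/2}S\sqrt{AK}\big)$. Liang and Luo (2024), Chen et al. (2024) and Ruszczyński and Zhang (2026) consider other risk measures or function approximation, with bounds exponential in $H$. Deng et al. (2025) assume a generative model.

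**Robust RL.** Iterated CVaR is a robust value with a likelihood-ratio uncertainty set. Lu et al. (2024) show that online robust RL is hard without further assumptions. For other uncertainty sets, He et al. (2025) obtain $\sqrt K$ regret in terms of a visitation ratio maximized over all policies. Single-policy coefficients are known in *offline* robust RL, where they come from pessimism (Blanchet et al., 2023; Shi and Chi, 2024). We know of no earlier online regret bound for Iterated CVaR RL with a single-policy coefficient.

**Techniques.** Several ingredients are adapted from earlier work.

- The trade between regret and information underlies Russo and Van Roy (2014) and Foster et al. (2021).
- Our information bonus combines the fictitious transitions of Szita and Lőrincz (2008) with the $1/n$ scaling of Ménard et al. (2021).
- Our first stage uses policy certificates (Dann et al., 2019; Zanette and Brunskill, 2019). Reference value functions appear in Zhang et al. (2020).
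- Our planner with memory adapts the value-demand dynamic program of McMahan (2024).
- Our lower bound combines a chain as in Du et al. (2023), a tree as in Domingues et al. (2021), and the trade-off argument of Lattimore (2015).

## 3 Problem Formulation

**Conditional Value-at-Risk (CVaR).** Consider an MDP $(\mathcal S,\mathcal A,H,p,r)$ with $H\ge2$, known rewards $r(s,a)\in[0,1]$, an unknown kernel $p$ and a fixed initial state $s_1$. Write $z=(s,a)$, $p_z=p(\cdot|s,a)$ and $p_zf=\sum_{s'}p_z(s')f(s')$.

Fix $\alpha\in(0,1]$, and let $\mathcal D_z$ be the set of distributions $\beta$ on $\mathcal S$ with $\beta\le p_z/\alpha$. For $V:\mathcal S\to[0,M]$, the CVaR of $V$ under $p_z$ (Rockafellar and Uryasev, 2000) has the standard forms

$$
\rho_z(V)=\max_{q\in[0,M]}\Big\{q-\frac{p_z(q-V)_+}{\alpha}\Big\}=\min_{\beta\in\mathcal D_z}\beta V=\int_0^M\Big(1-\frac{\min\{p_z(V\le t),\alpha\}}{\alpha}\Big)dt.\tag{2}
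$$

It is monotone and commutes with adding constants. Put $\rho_z^+(f)=\max_{\beta\in\mathcal D_z}\beta f$. The second form gives

$$
\rho_z(V)-\rho_z(V')\le\rho^+_z(V-V'),\qquad p_zf\le\rho_z^+(f).\tag{3}
$$

**Iterated CVaR RL.** Policies are deterministic and Markov unless stated otherwise. Their values are defined by $V^\pi_{H+1}=0$ and

$$
V_h^\pi(s)=r(z)+\rho_z(V^\pi_{h+1}),\qquad z=(s,\pi_h(s)).
$$

Maximizing over the action at each step gives $V^*$. As in Du et al. (2023), a policy $\pi^*$ is *optimal* if $V^{\pi^*}_h(s)=V^*_h(s)$ for all $h$ and $s$. In episode $k$ the learner plays $\pi^k$ and observes $H$ transitions. Its regret is

$$
\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
$$

**Visitation Ratios.** A *distortion* $\beta$ selects $\beta_{h,z}\in\mathcal D_z$ for every $h$ and $z$. We write $\mathbb E_\pi$ and $\mathbb E_{\pi,\beta}$ for expectations over the trajectory $z_h=(s_h,a_h)$ of $\pi$ under $p$ and under $\beta$. The corresponding laws of $s_h$ are $w_{\pi,h}$ and $w^\beta_{\pi,h}$. Thus

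$$
w(\pi)=\min\{w_{\pi,h}(s):h\in[H],\ s\in\mathcal S,\ w_{\pi,h}(s)>0\}.
$$

Let $C_h^\pi$ be the least number such that $w^\beta_{\pi,h}\le C_h^\pi w_{\pi,h}$ for every distortion $\beta$. Each transition probability grows by a factor of at most $1/\alpha$, and $w^\beta_{\pi,h}\le1$. Hence, as in Lemma 9 of Du et al. (2023),

$$
1\le C_h^\pi\le\min\{1/w(\pi),\ \alpha^{-(h-1)}\}.\tag{4}
$$

## 4 Iterated CVaR RL with Single-Policy Visitation

### 4.1 Algorithm $\mathtt{ICVaR\text{-}PN}$ and Regret Upper Bound

The name stands for pessimism plus novelty. For $\delta\in(0,1)$, set

$$
L=\ln(12K^2H^2S^2A/\delta),\qquad \eta=\frac1{64H},\qquad m=10SL.
$$

The algorithm runs in phases. The count $n_z$ and the empirical kernel $\hat p_z$ use only the completed episodes of the current phase. When $n_z=0$, $\hat p_z$ is an arbitrary distribution. Let $\hat\rho_z$ denote CVaR under $\hat p_z$, and define

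$$
b_h(n)=(H-h)\Big(2\sqrt{\frac{L}{\alpha n}}+\frac{7SL}{\eta\alpha^2n}\Big),\tag{5}
$$

with $b_H\equiv0$ and $b_h(0)=\infty$ for $h<H$. All recursions below start from zero at step $H+1$.

*Novelty.* Let $\theta_z=m/(n_z+m)$. With $z=(s,\pi_h(s))$, define

$$
\hat U^\pi_h(s)=\theta_z+(1-\theta_z)\hat p_z\hat U^\pi_{h+1},\qquad N^\pi=\frac{\hat U_1^\pi(s_1)}{20mSAL}.\tag{6}
$$

The novelty $N^\pi$ is computed under the undistorted kernel. It is large only if $\pi$ is likely to visit poorly sampled pairs.

*Optimism with a certificate.* Define

$$
\begin{aligned}
\bar V_h(s)&=\max_a\big\{r(s,a)+\min\{H-h,\ \hat\rho_{s,a}(\bar V_{h+1})+b_h(n_{s,a})\}\big\},\\
\check V_h(s)&=r(z)+\big[\hat\rho_z(\check V_{h+1})-\eta\hat p_z(\bar V_{h+1}-\check V_{h+1})-b_h(n_z)\big]_+,
\end{aligned}\tag{7}
$$

where $\bar\pi_h(s)$ attains the maximum and $z=(s,\bar\pi_h(s))$. The *certificate* is $\bar V_1(s_1)-\check V_1(s_1)$.

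*Pessimism around a reference.* Given reference functions $W=(W_h)$, define

$$
T_h(z;V)=r(z)+\big[\hat\rho_z(V)-\eta\hat p_z|V-W_{h+1}|-b_h(n_z)\big]_+.\tag{8}
$$

Put $\underline V^\pi_h(s)=T_h(s,\pi_h(s);\underline V^\pi_{h+1})$ and $\underline V_h(s)=\max_aT_h(s,a;\underline V_{h+1})$. All these value functions take values in $[0,H-h+1]$ at step $h$.

> **Algorithm 1: $\mathtt{ICVaR\text{-}PN}$.** Input: $K,\delta,\alpha$ and a budget $B\in(0,\infty]$. Stop after $K$ episodes in total.
>
> **Stage I (phase 0).** In each episode, compute (7) and play $\bar\pi$. End the stage after the first episode at which the sum of the certificates exceeds $B$.
>
> **Stage II.** Set $W^1=0$. For phases $j=1,2,\dots$:
>
> 1. Reset the counts. Set $W=W^j$, $K_j=2^{j-1}$ and $B_j=B\max\{\sqrt{K_j/K},1/L\}$.
> 2. In each of the next $K_j$ episodes, play
> $$\pi^k\in\arg\max_\pi\ \big\{\underline V_1^\pi(s_1)+B_jN^\pi\big\}.\tag{9}$$
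> 3. Set $W^{j+1}=\underline V$, computed from all the data of phase $j$.

For a policy $\pi$, define

$$
\Phi(\pi)=L\sqrt{\frac{SAK}{\alpha}\sum_{h=1}^{H}(H-h)^2C_h^\pi},\qquad
\Psi(\pi)=\frac{HS^2AL^2}{\alpha^2}\max_h\,(H-h)C_h^\pi .
$$

Let $\Phi_{\max}$ and $\Psi_{\max}$ be their maxima over all policies. Throughout, $c=10^6$; we have not optimized constants.

**Theorem 1 (Regret Upper Bound).** *With probability at least $1-\delta$, $\mathtt{ICVaR\text{-}PN}$ satisfies both of the following.*

*(a) For every optimal policy $\pi^*$ with $8cL\Psi(\pi^*)\le B<\infty$,*

$$
\mathcal R(K)\le10B+48c^2\,\frac{\Phi(\pi^*)^2}{B}.
$$

*(b) If $B\ge2c(\Phi_{\max}+\Psi_{\max})$, then $\mathcal R(K)\le2c(\Phi_{\max}+\Psi_{\max})$.*

**Corollary 1.** *Let $\Phi_0=L\sqrt{H^3SAK/\alpha}$ and $\Psi_0=H^2S^2AL^2/\alpha^2$. Each budget below gives the stated regret with probability at least $1-\delta$.*

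| | Prior knowledge | Budget $B$ | Regret |
|---|---|---|---|
| (i) | a number $\kappa\ge\kappa_*$ | $\sqrt\kappa\,\Phi_0+8c\kappa L\Psi_0$ | $O(\sqrt\kappa\,\Phi_0+\kappa L\Psi_0)$ |
| (ii) | none | $\Phi_0$ | $O(\kappa_*\Phi_0+\kappa_*^2H^2S^3AL^4/\alpha^3)$ |
| (iii) | none | $\infty$ | $O(\sqrt{\kappa_{\rm all}}\,\Phi_0+\kappa_{\rm all}\Psi_0)$ |

**Remark 1.** No term in (i) or (ii) involves the visitation probabilities of a suboptimal policy. Bound (iii) implies (1) for every $K$, because $\mathcal R(K)\le KH$ and

$$
\min\{KH,\kappa_{\rm all}\Psi_0\}\le\sqrt{\kappa_{\rm all}}\,LHS\sqrt{KHA}/\alpha.
$$

By (4), $\Phi_{\max}\le L\sum_h(H-h)\alpha^{-h/2}\sqrt{SAK}$. So in the present model the leading term also improves on Xu et al. (2023) by $\sqrt{S/\alpha}$. For $\alpha\le1/2$ it is $O(L\sqrt{SAK/\alpha^{H-1}})$.

*Proof sketch of Theorem 1.* Stage I costs at most $B+H$, and under the hypothesis of (b) it never ends. In Stage II, pessimism and (9) give

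$$
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\big(V_1^*(s_1)-\underline V_1^{\pi^*}(s_1)-B_jN^{\pi^*}\big)+B_jN^{\pi^k}.
$$

The last term sums to at most $B_j$ over the phase. It needs no change of measure, since novelty is computed without distortion.

The bracket concerns only $\pi^*$. The main part of its estimation error has order $\Phi(\pi^*)\sqrt{N^{\pi^*}/K}$. Subtracting $B_jN^{\pi^*}$ leaves $O(\Phi(\pi^*)^2/(KB_j))$. What remains is the error of the reference along $\pi^*$, and this contracts from one phase to the next. ∎

### 4.2 Regret Lower Bound

**Theorem 2 (Regret Lower Bound).** *Let $\alpha\le1/4$, $S\ge16$, $A\ge2$, $H\ge8\log_2S$ and $\alpha^{\min\{S,H\}/4}\le w\le1/(16H)$. Put*

$$
\ell=\lfloor\log_2S\rfloor-1,\qquad\Gamma=\frac1\ell\sqrt{\frac{H^3SAK}{\alpha w}},
$$

*and suppose that $H^2SA/(\alpha w)\le B\le10^{-4}\Gamma$. There are MDPs $\mathcal M_0,\dots,\mathcal M_n$ with a common reward function such that all have $w_{\min}\ge w$, the MDP $\mathcal M_0$ has $w_*=1$, and every algorithm satisfies*

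$$
\mathbb E_{\mathcal M_0}\mathcal R(K)\le B\quad\Longrightarrow\quad\max_{i\ge1}\mathbb E_{\mathcal M_i}\mathcal R(K)\ge10^{-8}\,\Gamma^2/B.
$$

*This holds even if the algorithm plays history-dependent policies.*

**Remark 2.** Take parameters in this range, $K$ large and $\delta=1/K$. The theorem has three consequences.

1. *Minimax rate.* Choosing $B=10^{-4}\Gamma$ shows that the minimax regret is $\tilde\Theta(\sqrt{H^3SAK/(\alpha w)})$ on both classes $\{w_*\ge w\}$ and $\{w_{\min}\ge w\}$. Up to the factor $\ell$, this exceeds the lower bound $H\sqrt{AK/(\alpha w)}$ of Du et al. (2023) by $\sqrt{HS}$.

2. *Price of adaptation.* For $\Phi_0\le B\le\Phi_0/\sqrt w$, our regret is $O(B)$ when $w_*=1$ and $O(\Phi_0^2/(wB))$ when $w_*\ge w$. This pair is optimal up to logarithms. In particular, (i) cannot be achieved without prior knowledge, and $\kappa_*$ in the leading term of (ii) cannot be replaced by a smaller power.

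3. *Separation.* Suppose an algorithm satisfies (1), and let $G\ge\Gamma$ be the resulting bound on its expected regret when $w_{\min}\ge w$. Apply the theorem with $B=10^{-8}\Gamma^2/(2G)$. The algorithm must then have regret $\tilde\Omega(\sqrt{H^3AK/w})$ on an instance with $w_*=1$. On that instance, (ii) gives $\tilde O(\sqrt{H^3SAK/\alpha})$. For $S=H$ and $w=\alpha^{H/4}$, the gap is exponential in $H$.

*Lower Bound Analysis.* The learner chooses between a safe path and a risky region. In the risky region, a chain with restarts feeds a tree at a rate of order $w$ per step, which keeps every nonzero visitation probability at least $w$. Each leaf returns to the root with probability $\alpha$. An actual trajectory therefore leaves the tree quickly, while a distorted one can pass through it about $H/\ell$ times. A small change at one leaf is hard to detect, but it affects the value on every pass.

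## 5 Iterated CVaR RL with Polynomial-Time Planning

All steps of Algorithm 1 except (9) are value iterations. The objective in (9) mixes a distorted and an undistorted expectation, so the usual dynamic program does not apply. We give two replacements.

The first plays policies with memory. Their values are defined by the recursion of Section 3 over histories, and by induction they never exceed $V^*$.

**Theorem 3.** *Step (9) can be replaced by either of two planners, each using $\mathrm{poly}(S,A,H,K)$ arithmetic operations.*

*(a) The first plays deterministic policies that carry one action and one number from step to step. Theorem 1 holds unchanged.*

*(b) The second plays deterministic Markov policies. Theorem 1 holds with $\Phi(\pi^*)$ and $\Psi(\pi^*)$ in part (a) replaced by $(H+1)\Phi_0/\sqrt{w_*}$ and $(H+1)\Psi_0/w_*$.*

## 6 Conclusion

The visitation factor in the regret of Iterated CVaR RL can be taken from a single optimal policy. In the range of Theorem 2 and for large $K$, we determined both the minimax rate and the cost of not knowing this factor, up to logarithms.

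Our lower bound does not cover $w>1/(16H)$ or $\alpha>1/4$. At $\alpha=1$, our upper bound exceeds the risk-neutral minimax rate by $\sqrt H$. We also do not know whether a polynomial-time planner restricted to Markov policies can avoid the extra factor $H$.

# Appendix

## A Proofs of Regret Upper Bound

A subscript $k$ indicates that the data available before episode $k$ are used. We drop the subscript $z$ when the pair is fixed.

### A.1 Concentration

Define $U_h^\pi$ by recursion (6) with $p$ in place of $\hat p$, keeping the same $\theta$. Write $U^\pi=U_1^\pi(s_1)$ and $\hat U^\pi=\hat U_1^\pi(s_1)$. Let

$$
Z_k=1-\prod_{h=1}^H\big(1-\theta_{k,z_h^k}\big)\in[0,1],
$$

where $z_h^k$ is the pair visited at step $h$ of episode $k$. Given the past, $Z_k$ has mean $U_k^{\pi^k}$.

Set $W=0$ in phase 0. Let $\mathcal E$ be the event that the following two statements hold in every phase. First, at all times and for all $z$ with $n_z\ge1$,

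$$
\big|\sqrt{\hat p_z(E)}-\sqrt{p_z(E)}\big|\le\sqrt{L/n_z}\tag{10}
$$

whenever $E$ is a singleton or a sublevel set of some $V^*_{h+1}$ or $W_{h+1}$. Second, summing over the episodes of the phase,

$$
\sum_kU_k^{\pi^k}\le2\sum_kZ_k+2L.\tag{11}
$$

**Lemma 1.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* There are at most $K$ phases. Condition on the history before a phase, which fixes $W$. The successors observed from each $z$ in this phase can be drawn in advance as an i.i.d. sequence.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By Chernoff's bound, (10) therefore fails with probability at most $2e^{-L}$ for each fixed $z$, $E$ and $n_z\le KH$. There are at most $3HS$ nonempty sets $E$. The total failure probability is at most $6K^2H^2S^2Ae^{-L}=\delta/2$.

For $Z\in[0,1]$ we have $\mathbb Ee^{-Z}\le1-(1-e^{-1})\mathbb EZ\le e^{-\mathbb EZ/2}$. Hence $\exp\sum_k(U_k^{\pi^k}/2-Z_k)$ is a supermartingale within each phase. By Ville's inequality, (11) fails in some phase with probability at most $Ke^{-L}\le\delta/2$. ∎

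For the rest of Appendix A we assume $\mathcal E$. Fix a pair with count $n\ge1$ and put $\epsilon=SL/n$. The singleton case of (10) gives $\sum_{s'}(\sqrt{\hat p(s')}-\sqrt{p(s')})^2\le\epsilon$. For $x,y\ge0$,

$$
|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2.
$$

By Cauchy–Schwarz, every function $f$ thus satisfies

$$
|(\hat p-p)f|\le2\sqrt{\epsilon\,\hat pf^2}+\epsilon\|f\|_\infty.\tag{12}
$$

The same holds with $p$ and $\hat p$ exchanged. Since also $x\le2y+2(\sqrt x-\sqrt y)^2$, every $f$ with $0\le f\le H-h$ satisfies

$$
2\eta\hat pf\le4\eta pf+4\eta\epsilon(H-h)\le4\eta pf+b_h(n).\tag{13}
$$

When $n=0$, the outer inequality in (13) and the next lemma are trivial.

**Lemma 2 (Concentration around a Reference).** *For $Y\in\{V^*_{h+1},W_{h+1}\}$, every $z$ and every $V:\mathcal S\to[0,H-h]$,*

$$
|\hat\rho_z(V)-\rho_z(V)|\le\eta\hat p_z|V-Y|+b_h(n_z).
$$

*Consequently,*

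$$
0\le r(z)+\rho_z(V)-T_h(z;V)\le\min\big\{H-h,\ 4\eta p_z|V-W_{h+1}|+3b_h(n_z)\big\}.\tag{14}
$$

*Proof.* Fix $t$ and let $E=\{V\le t\}$ and $E'=\{Y\le t\}$. Put

$$
x=\hat p(E),\qquad y=p(E),\qquad d_t=\hat p(E\triangle E'),\qquad\iota=L/n\le\epsilon.
$$

Apply (10) to $E'$, using $\hat p(E')\le x+d_t$, and apply (12) to $\mathbf 1_E-\mathbf 1_{E'}$. This gives

$$
|x-y|\le2\sqrt{\iota(x+d_t)}+\iota+2\sqrt{\epsilon d_t}+\epsilon\le2\sqrt{\iota x}+4\sqrt{\epsilon d_t}+2\epsilon.
$$

Considering $x\le\alpha$ and $x>\alpha$ separately, we find

$$
|\min\{x,\alpha\}-\min\{y,\alpha\}|\le\big[|x-y|-(x-\alpha)_+\big]_+ .
$$

Moreover, $2\sqrt{\iota x}\le2\sqrt{\iota\alpha}+\iota+(x-\alpha)_+$. Therefore

$$
|\min\{x,\alpha\}-\min\{y,\alpha\}|\le2\sqrt{\iota\alpha}+4\sqrt{\epsilon d_t}+3\epsilon\le2\sqrt{\iota\alpha}+\alpha\eta d_t+\frac{7\epsilon}{\alpha\eta}.
$$

Divide by $\alpha$ and integrate over $t\in[0,H-h]$. The first claim follows from (2) and $\int d_t\,dt=\hat p|V-Y|$.

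For (14), take $Y=W_{h+1}$ and use (13), together with $0\le\rho(V)\le H-h$ and $T_h\ge r$. ∎

### A.2 Novelty, Optimism and Pessimism

**Lemma 3 (Novelty).** *Every policy, with or without memory, satisfies $\hat U^\pi\le4U^\pi$ and $U^\pi\le4\hat U^\pi$. In each phase, $\sum_kN_k^{\pi^k}\le1$.*

*Proof.* Let $\psi(u)=4u-u^2$. We prove $\hat U_h^\pi\le\psi(U_h^\pi)$ by backward induction, over histories if $\pi$ has memory. Both sides vanish at step $H+1$. If the current pair has $n=0$, then $\hat U_h^\pi=U_h^\pi=1$ and the claim holds.

Otherwise put $u=pU^\pi_{h+1}$ and $f=U^\pi_{h+1}-u$, so that $pf=0$ and $|f|\le1$. By (12) and $0\le\psi'(u)\le4$,

$$
\hat p\,\psi(U^\pi_{h+1})=\psi(u)+\psi'(u)\hat pf-\hat pf^2\le\psi(u)+8\sqrt{\epsilon\hat pf^2}+4\epsilon-\hat pf^2\le\psi(u)+20\epsilon.
$$

We have $20\epsilon(1-\theta)=2\theta$ and $\psi(1)=3$. The induction hypothesis and concavity now give

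$$
\hat U_h^\pi\le3\theta+(1-\theta)\psi(u)\le\psi\big(\theta+(1-\theta)u\big)=\psi(U_h^\pi).
$$

Thus $\hat U^\pi\le4U^\pi$. Exchanging $p$ and $\hat p$ gives the reverse comparison.

Let $\nu_{k,z}$ be the number of visits to $z$ in episode $k$. Since $\min\{1,x\}\le2\ln(1+x)$,

$$
Z_k\le\sum_z\min\Big\{1,\frac{m\nu_{k,z}}{n_{k,z}+m}\Big\}\le2m\sum_z\ln\frac{n_{k,z}+\nu_{k,z}+m}{n_{k,z}+m}.
$$

Over a phase this telescopes to at most $2mSA\ln(1+KH/m)\le2mSAL$. By (11), $\sum_kU_k^{\pi^k}\le5mSAL$. Hence $\sum_k\hat U_k^{\pi^k}\le20mSAL$. ∎

Define

$$
\tilde b_h(n)=\min\{H-h,5b_h(n)\},\qquad\mathrm{Err}(\pi)=\max_\beta\mathbb E_{\pi,\beta}\sum_{h=1}^H\tilde b_h(n_{z_h}).
$$

For fixed $\pi$, this quantity does not increase during a phase.

**Lemma 4 (Error and Novelty).** *Every Markov policy $\pi$ satisfies*

$$
\mathrm{Err}(\pi)\le c\,\big(\Phi(\pi)\sqrt{N^\pi/K}+\Psi(\pi)N^\pi\big).
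$$

*Proof.* Let $\phi(n)=1/(n+Hm)$, $I_h=\mathbb E_\pi\phi(n_{z_h})$ and $I=\sum_hI_h$. We have $m\phi(n_z)\le\min\{1/H,\theta_z\}$, so

$$
U^\pi=\mathbb E_\pi\Big[1-\prod_h(1-\theta_{z_h})\Big]\ge\frac12\mathbb E_\pi\min\Big\{1,\sum_h\theta_{z_h}\Big\}\ge\frac m2I.
$$

By Lemma 3, $I\le8\hat U^\pi/m=160SAL\,N^\pi$. Next,

$$
\tilde b_h(n)\le(H-h)\Big(15\sqrt{\frac{L\phi(n)}{\alpha}}+\frac{4480HSL\,\phi(n)}{\alpha^2}\Big).
$$

For $n\ge Hm$, this follows from $1/n\le2\phi(n)$. For $n<Hm$, the second term in parentheses is at least one.

For any distortion, $\mathbb E_{\pi,\beta}\phi(n_{z_h})\le C_h^\pi I_h$. Jensen's inequality then gives $\mathbb E_{\pi,\beta}\sqrt{\phi(n_{z_h})}\le\sqrt{C_h^\pi I_h}$. By Cauchy–Schwarz over $h$,

$$
\mathrm{Err}(\pi)\le15\sqrt{\frac{LI}{\alpha}\sum_h(H-h)^2C_h^\pi}+\frac{4480HSL\,I}{\alpha^2}\max_h\,(H-h)C_h^\pi.
$$

Substituting the bound on $I$ finishes the proof, since $4480\cdot160\le c$. ∎

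For nonnegative functions $G=(G_h)$ with $G_{H+1}=0$, put

$$
\|G\|_\pi=\max_{h,\beta}\mathbb E_{\pi,\beta}G_h(s_h).
$$

**Lemma 5 (Error Propagation).** *Let $G$ and $X$ be two such sequences. Suppose that for all $h$ and $s$, with $z=(s,\pi_h(s))$,*

$$
G_h(s)\le(1+4\eta)\rho_z^+(G_{h+1})+4\eta p_zX_{h+1}+\tilde b_h(n_z).\tag{15}
$$

*Then $\|G\|_\pi\le\frac18\|X\|_\pi+2\,\mathrm{Err}(\pi)$.*

*Proof.* Fix $h_0$ and $\beta$. At steps $h\ge h_0$, replace $\beta$ by the maximizers in $\rho_z^+(G_{h+1})$. This leaves the law of $s_{h_0}$ unchanged.

Since $p_z\in\mathcal D_z$, we have $\mathbb E_{\pi,\beta}\,p_{z_h}X_{h+1}\le\|X\|_\pi$. For $h\ge h_0$, the numbers $g_h=\mathbb E_{\pi,\beta}G_h(s_h)$ therefore satisfy

$$
g_h\le(1+4\eta)g_{h+1}+4\eta\|X\|_\pi+\mathbb E_{\pi,\beta}\tilde b_h(n_{z_h}).
$$

Unroll this inequality, using $(1+4\eta)^H\le2$ and $8\eta H=1/8$. ∎

**Lemma 6 (Certificates).** *In Stage I, $\check V\le V^{\bar\pi}\le V^*\le\bar V$, and the certificate is at most $2\,\mathrm{Err}(\bar\pi)$.*

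*Proof.* We use Lemma 2 with $Y=V^*_{h+1}$. Put $G=\bar V-\check V$ and assume the ordering at step $h+1$. Then

$$
\hat\rho(\bar V_{h+1})+b_h\ge\hat\rho(V^*_{h+1})+b_h\ge\rho(V^*_{h+1}).
$$

Since $|\check V_{h+1}-V^*_{h+1}|\le G_{h+1}$, we also have

$$
\hat\rho(\check V_{h+1})-\eta\hat pG_{h+1}-b_h\le\rho(\check V_{h+1})\le\rho(V^{\bar\pi}_{h+1}).
$$

The truncations in (7) preserve these bounds, so the ordering holds at step $h$.

Now apply Lemma 2 to both $\bar V_{h+1}$ and $\check V_{h+1}$. Their distances to $V^*_{h+1}$ add up to $G_{h+1}$. By (3) and (13),

$$
G_h(s)\le\rho(\bar V_{h+1})-\rho(\check V_{h+1})+2\eta\hat pG_{h+1}+4b_h\le(1+4\eta)\rho^+(G_{h+1})+5b_h.
$$

In addition, $G_h(s)\le H-h$. So (15) holds for $\bar\pi$ with $X=0$, and Lemma 5 applies. ∎

**Lemma 7 (Pessimism).** *In Stage II, $\underline V^\pi\le V^\pi$ for all $\pi$, and $\underline V,W\le V^*$. For every optimal $\pi^*$, both $G=V^*-\underline V^{\pi^*}$ and $G=V^*-\underline V$ satisfy*

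$$
\|G\|_{\pi^*}\le\tfrac18\|V^*-W\|_{\pi^*}+2\,\mathrm{Err}(\pi^*).
$$

*Proof.* The bounds on $\underline V^\pi$ and $\underline V$ follow by induction from the left inequality in (14). Each reference is zero or an earlier $\underline V$, so $W\le V^*$.

Let $z=(s,\pi_h^*(s))$ and $0\le V\le V^*_{h+1}$. Then $V_h^*(s)=r(z)+\rho_z(V^*_{h+1})$ and

$$
|V-W_{h+1}|\le(V^*_{h+1}-V)+(V^*_{h+1}-W_{h+1}).
$$

Hence (3) and (14) give

$$
V_h^*(s)-T_h(z;V)\le(1+4\eta)\rho_z^+(V^*_{h+1}-V)+4\eta p_z(V^*_{h+1}-W_{h+1})+\tilde b_h(n_z).\tag{16}
$$

Take $V=\underline V^{\pi^*}_{h+1}$ or $V=\underline V_{h+1}$, and in the second case use $\underline V_h(s)\ge T_h(z;\underline V_{h+1})$. In both cases (15) holds with $X=V^*-W$, and Lemma 5 applies. ∎

### A.3 Proof of Theorem 1

*Part (b).* By Lemmas 6, 4 and 3 and Cauchy–Schwarz, the certificates of the episodes played in Stage I sum to at most

$$
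2c\sum_k\Big(\Phi_{\max}\sqrt{N_k^{\pi^k}/K}+\Psi_{\max}N_k^{\pi^k}\Big)\le2c(\Phi_{\max}+\Psi_{\max})\le B.
$$

So Stage II never begins. By Lemma 6, the same sum bounds the regret.

*Part (a).* Each certificate is at most $H$, so Stage I has regret at most $B+H$.

For Stage II, write $\Phi$, $\Psi$ and $\mathrm{Err}$ for their values at $\pi^*$. Put $e_j=\|V^*-W^j\|_{\pi^*}$, so that $e_1\le H$. By Lemma 7 and (9), each episode $k$ of phase $j$ satisfies

$$
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\frac{e_j}8+2\,\mathrm{Err}_k-B_jN_k^{\pi^*}+B_jN_k^{\pi^k}.\tag{17}
$$

At the end of a completed phase, Lemma 7 also gives

$$
e_{j+1}\le\frac{e_j}8+2\,\mathrm{Err}_{\rm end},\tag{18}
$$

where $\mathrm{Err}_{\rm end}$ uses the final counts of that phase.

Since $B_j\ge B/L\ge8c\Psi$, Lemma 4 and the AM–GM inequality yield

$$
4\,\mathrm{Err}_k\le B_jN_k^{\pi^*}+\frac{8c^2\Phi^2}{KB_j}.
$$

Add $2\,\mathrm{Err}_k$ to both sides of (17), sum over the phase, and use Lemma 3. The regret $\mathcal R_j$ of phase $j$ then satisfies

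$$
\mathcal R_j+2\sum_k\mathrm{Err}_k\le\frac{K_je_j}8+y_j,\qquad y_j=B_j+\frac{8c^2\Phi^2K_j}{KB_j}.\tag{19}
$$

We have $\mathcal R_j\ge0$ and $\mathrm{Err}_k\ge\mathrm{Err}_{\rm end}$. For a completed phase, (19) thus gives $2\,\mathrm{Err}_{\rm end}\le e_j/8+y_j/K_j$. Combining this with (18) and $K_{j+1}=2K_j$,

$$
K_{j+1}e_{j+1}\le\tfrac12K_je_j+2y_j.
$$

It follows that $\sum_jK_je_j\le2e_1+4\sum_jy_j$. By (19) again,

$$
\sum_j\mathcal R_j\le\frac{e_1}4+\frac32\sum_jy_j.
$$

Every phase that begins has $K_j\le K$. So there are at most $1+\log_2K\le L$ such phases, and $\sum_j\sqrt{K_j/K}\le4$. Hence $\sum_jB_j\le5B$ and $\sum_jK_j/(KB_j)\le4/B$. Altogether,

$$
\mathcal R(K)\le B+H+\frac{e_1}4+\frac32\Big(5B+\frac{32c^2\Phi^2}B\Big)\le10B+\frac{48c^2\Phi^2}B,
$$

where the last step uses $H\le B$ and $e_1\le B$. ∎

*Proof of Corollary 1.* Choose an optimal $\pi^*$ with $w(\pi^*)=w_*$. By (4), $\Phi(\pi^*)\le\sqrt{\kappa_*}\,\Phi_0$ and $\Psi(\pi^*)\le\kappa_*\Psi_0$. The same bounds with $\kappa_{\rm all}$ hold for every policy. Theorem 1 now gives (i) and (iii).

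It also gives (ii) when $\Phi_0\ge8c\kappa_*L\Psi_0$. Otherwise $K\le64c^2\kappa_*^2HS^3AL^4/\alpha^3$, and (ii) follows from $\mathcal R(K)\le KH$. ∎

## B Proof of Regret Lower Bound

*Proof of Theorem 2.* Set

$$
d=\lceil\log_\alpha(8w)\rceil,\qquad\mu=(8w)^{1/d},\qquad\Delta=\frac{10^{-5}HSA}{\alpha w\ell B},\qquad\varepsilon=\frac{\Delta H^2}{64\ell}.
$$

The hypotheses give $1\le d\le\min\{S,H\}/4+1$, $\mu\ge\alpha$ and $\Delta\le\ell/H\le1/8$. We also have $\mu\le1/2$. Indeed, $\mu=8w$ if $d=1$, and $\mu<\alpha^{(d-1)/d}\le\sqrt\alpha$ if $d\ge2$.

**The instances.** The MDP $\mathcal M_0$ has the following states.

- The initial state $s_1$ has reward 0. Action 1, the *safe* action, leads to $x$. All other actions are *risky* and lead to $u_1$.
- The state $x$ is absorbing with reward $(d+\varepsilon)/(H-1)\le1$. The state $g$ is absorbing with reward 1.
- The chain states $u_1,\dots,u_d$ have reward 1. Under every action, $u_i$ moves to $u_{i+1}$ with probability $\mu$ and to $u_1$ otherwise. Here $u_{d+1}$ denotes the root of the tree below.
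- A complete binary tree with $\ell$ levels has reward 0. At an internal node, action 1 leads to the left child and all other actions lead to the right child. At a leaf, every action leads to the root with probability $\alpha$ and to $g$ otherwise.

This uses $d+2^\ell+2\le S$ states, and any remaining states are unreachable. Call a leaf–action pair an *arm*. There are $n=2^{\ell-1}A\ge SA/8$ arms. The MDP $\mathcal M_i$ differs from $\mathcal M_0$ only in that arm $i$ returns to the root with probability $\alpha(1-\Delta)$.

**Visitation probabilities.** A safe policy has $w(\pi)=1$. Under a risky policy, the tree is entered with probability at most $H\mu^d=8wH\le1/2$. Hence $w_{\pi,h}(u_1)\ge(1-\mu)/2\ge1/4$ for all $h\ge2$.

At each step, every chain state and the root therefore have probability either zero or at least $\mu^d/4=2w$. Under a deterministic Markov policy, the probability of any other tree node is zero or equals that of the root at an earlier step. The probability of $g$ is nondecreasing, and its first nonzero value is at least $2w(1-\alpha)\ge w$. So $w_{\min}\ge w$ in every instance.

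**Values.** By (2), the value of a Markov policy is its least expected total reward over distortions. Any fixed distortion also gives an upper bound on the value of a history-dependent policy. The safe action has value $d+\varepsilon$.

In $\mathcal M_0$, consider the distortion that always advances along the chain and always returns from a leaf to the root. It is admissible because $\mu\ge\alpha$, and it gives every risky policy total reward $d$. So each risky episode has regret at least $\varepsilon$, and $w_*=1$.

In $\mathcal M_i$, consider the risky policy that always heads for arm $i$. The tree is entered no earlier than step $d+2$, which leaves at most $T=H-d-1$ steps. Note that $T\ge H/2\ge4\ell$.

Under any distortion, each return to the root has probability at most $1-\Delta$. The expected number of steps in the tree is thus at most $\sum_{t=0}^{T-1}(1-\Delta)^{\lfloor t/\ell\rfloor}$. Every other step after the first pays 1. Since $1-(1-\Delta)^a\ge a\Delta/2$ when $0\le a\Delta\le1$, the value is at least

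$$
d+\frac\Delta2\sum_{t=0}^{T-1}\Big\lfloor\frac t\ell\Big\rfloor\ge d+\frac\Delta2\cdot\frac{T(T+1-2\ell)}{2\ell}\ge d+\frac{\Delta H^2}{32\ell}=d+2\varepsilon.
$$

So each safe episode has regret at least $\varepsilon$ in $\mathcal M_i$.

**Change of measure.** Let $P_i$ be the law of the interaction with $\mathcal M_i$, and let $Z$ be the number of risky episodes. If $\mathbb E_{\mathcal M_0}\mathcal R(K)\le B$, then $\mathbb E_{\mathcal M_0}Z\le B/\varepsilon$.

In $\mathcal M_0$, a risky episode makes at most $8wH/(1-\alpha)\le11wH$ arm pulls in expectation. Some arm $i$ is therefore pulled at most $88wHB/(\varepsilon SA)$ times in expectation. Moreover,

$$
\mathrm{kl}\big(\alpha,\alpha(1-\Delta)\big)\le\frac{\alpha\Delta^2}{(1-\Delta)(1-\alpha)}\le2\alpha\Delta^2.
$$

By the chain rule,

$$
\mathrm{KL}(P_0\|P_i)\le\frac{176\,\alpha\Delta^2wHB}{\varepsilon SA}=176\cdot64\cdot10^{-5}<\frac18.
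$$

Pinsker's inequality bounds the total variation distance between $P_0$ and $P_i$ by $1/4$.

Finally, $K\varepsilon=10^{-5}\Gamma^2/(64B)$ and $B\le10^{-4}\Gamma$. Markov's inequality gives $P_0(Z>K/2)\le2B/(K\varepsilon)\le1/4$. Hence $P_i(Z\le K/2)\ge1/2$, and

$$
\mathbb E_{\mathcal M_i}\mathcal R(K)\ge K\varepsilon/4\ge10^{-8}\,\Gamma^2/B.\qquad∎
$$

## C Proofs for Polynomial-Time Planning

Both planners leave Stage I and the reference update unchanged. Lemmas 1–3 hold for any rule that selects the policies.

### C.1 Proof of Theorem 3(a)

**A rounded backup.** Let $\mathcal Y_h$ be the set of multiples of $1/K$ in $[0,H-h]$. Let $\lceil\cdot\rceil_K$ round up to a multiple of $1/K$. Define

$$
\begin{aligned}
\omega_q(s',v)&=\Big\lceil\hat p_z(s')\Big(\frac{(q-v)_+}\alpha+\eta|v-W_{h+1}(s')|\Big)\Big\rceil_K,\\
T_h'(z;V)&=r(z)+\Big[\max_{q\in\mathcal Y_h}\Big\{q-\sum_{s'}\omega_q(s',V(s'))\Big\}-\lceil b_h(n_z)\rceil_K\Big]_+.
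\end{aligned}
$$

Then $T_h'(z;V)-r(z)\in\mathcal Y_h$. Rounding the maximizing $q$ in (2) down loses at most $1/K$, so

$$
T_h-(S+2)/K\le T_h'\le T_h.
$$

For $h<H$ we have $(S+2)/K\le b_h(n_z)$, because $n_z\le KH$. Also $T_H'=T_H$. Thus $T'$ satisfies (14) with $4b_h$ in place of $3b_h$. Since $\tilde b_h$ allows $5b_h$, inequality (16) and the bound on $V^*-\underline V^{\pi^*}$ in Lemma 7 also hold for $T'$.

**The dynamic program.** A *label* at $(h,s)$ is a pair $(a,y)\in\mathcal A\times\mathcal Y_h$. It prescribes action $a$ and promises the value $r(s,a)+y$. We define feasible labels and their scores $F_h$ backward in $h$. At step $H$, every label $(a,0)$ is feasible and has score $\theta_{s,a}$.

For $h<H$, a *continuation* assigns a feasible step-$(h+1)$ label $(a_{s'},y_{s'})$ to each state $s'$. It *supports* the label $(a,y)$ at $(h,s)$ if

$$
r(z)+y\le T_h'(z;V),\qquad\text{where }z=(s,a)\text{ and }V(s')=r(s',a_{s'})+y_{s'}.
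$$

The label is feasible if some continuation supports it. Its score is

$$
F_h(s,a,y)=\theta_z+(1-\theta_z)\max\sum_{s'}\hat p_z(s')F_{h+1}(s',a_{s'},y_{s'}),
$$

where the maximum is over supporting continuations.

If $y=0$, every continuation supports the label. If $y>0$, the condition is that some $q\in\mathcal Y_h$ satisfies

$$
\sum_{s'}\omega_q(s',V(s'))\le q-y-\lceil b_h(n_z)\rceil_K.
$$

For fixed $q$, this is a multiple-choice knapsack problem with $S$ groups and at most $A(KH+1)$ items per group. After scaling by $K$, the weights are nonnegative integers and the capacity is at most $KH$. Dynamic programming over the groups and the used capacity solves it exactly in polynomial time.

**The policy.** Choose the feasible label at $(1,s_1)$ that maximizes

$$
r(s_1,a)+y+\frac{B_jF_1(s_1,a,y)}{20mSAL}.
$$

At each step, play the action of the current label, and then adopt the label that its maximizing continuation assigns to the next state.

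By the left inequality in (14) for $T'$ and backward induction, the value of this policy is at least its promise. Its $\hat U$ equals its score. Evaluating $\pi^*$ with $T'$ produces feasible labels whose scores are at least $\hat U_h^{\pi^*}$. The maximized objective is therefore at least $\underline V_1^{\pi^*}(s_1)+B_jN^{\pi^*}$, with $\underline V^{\pi^*}$ computed from $T'$. This gives (17), and the rest of Appendix A.3 is unchanged. ∎

### C.2 Proof of Theorem 3(b)

**The planner.** Put $\underline Q_h(s,a)=T_h(s,a;\underline V_{h+1})$, and call $\underline V_h(s)-\underline Q_h(s,a)$ the *gap* of $(h,s,a)$. For each of the at most $HSA$ gap values $\gamma$, let $\pi_\gamma$ maximize $N^\pi$ among policies that use only actions with gap at most $\gamma$. This is ordinary value iteration on (6). Play the policy $\pi_\gamma$ that maximizes

$$
\underline V_1(s_1)-H\gamma+B_jN^{\pi_\gamma}.
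$$

By (14) and backward induction, $V_h^{\pi_\gamma}\ge\underline V_h-(H-h+1)\gamma$.

**The analysis.** Choose an optimal $\pi^*$ with $w(\pi^*)=w_*$, and let $\mathcal S_h^*$ be the support of $w_{\pi^*,h}$. Write $\|G\|_*=\max_h\max_{s\in\mathcal S_h^*}G_h(s)$, and redefine

$$
e_j=(H+1)\|V^*-W^j\|_*,\qquad\mathrm{Err}=(H+1)\sum_h\max_{s\in\mathcal S_h^*}\tilde b_h(n_{s,\pi_h^*(s)}).
$$

Let $G_h(s)=V_h^*(s)-\underline Q_h(s,\pi_h^*(s))$, so that $G\ge V^*-\underline V\ge0$. By (16), $G$ satisfies (15) for $\pi^*$ with $X=V^*-W^j$. Under $\pi^*$, all successors of $\mathcal S_h^*$ lie in $\mathcal S_{h+1}^*$. Taking maxima over these sets and unrolling as in Lemma 5 gives

$$
(H+1)\|G\|_*\le\frac{e_j}8+2\,\mathrm{Err}.
$$

At the end of a phase, this proves (18).

Let $\gamma$ be the largest gap of $\pi^*$ on the sets $\mathcal S_h^*$. Then $\gamma\le\|G\|_*$, since $\underline V\le V^*$. Consider the policy that follows $\pi^*$ on these sets and is greedy for $\underline Q$ elsewhere. All its gaps are at most $\gamma$. Its novelty equals $N^{\pi^*}$, because $(1-\theta_z)\hat p_z$ almost surely vanishes outside the support of $p_z$. The maximized objective is therefore at least

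$$
V_1^*(s_1)-(H+1)\|G\|_*+B_jN^{\pi^*},
$$

which proves (17).

Finally, in the notation of Lemma 4,

$$
\max_{s\in\mathcal S_h^*}\phi(n_{s,\pi_h^*(s)})\le I_h/w_*.
$$

The proof of that lemma thus applies to the redefined $\mathrm{Err}$, with $\Phi=(H+1)\Phi_0/\sqrt{w_*}$ and $\Psi=(H+1)\Psi_0/w_*$. The redefined error does not increase within a phase, and $e_1\le H(H+1)\le B$. The argument of Appendix A.3 now applies verbatim. ∎
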